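# The Exact Price of Robustness to Unknown Observational Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that runs indefinitely on an imperfect sensor will eventually misread its state, and one misreading can be irreversible. We determine how much utility must be given up to withstand such errors when the noise is unknown and possibly adversarial. For every finite MDP with long-run average reward and arbitrary perturbation sets, we characterise the optimal trade-off between undisturbed and worst-case utility as the error probability $\delta$ tends to zero, and show that it is exactly computable. One finite-memory policy, which knows neither the noise nor $\delta$, is within $O(\delta)$ of the best worst-case utility for all $\delta>0$ at once. We also compute the limiting value for parity objectives under unrestricted misreadings.

## 1 Introduction

Suppose a controller is designed on an exact model and then deployed with a sensor whose faults we cannot describe. Jarne Ornia et al. (2024) pose the resulting design problem lexicographically: among the policies that are $\epsilon$-optimal without noise, find the most robust. They optimise a proxy for robustness over memoryless policies, using a design noise kernel, and leave open how that kernel should be chosen. We ask what the true optimum is, and which policies attain it.

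**Rare Errors over Long Horizons.** Under discounting, or under the ergodicity assumption of that work, rare misreadings have a small effect on every memoryless policy. Safety-critical systems that run indefinitely satisfy neither condition. Their optimal utility can drop from one to zero under arbitrarily small noise, and memoryless policies can be worthless (Appendix A). This is the setting we study.

**Previous Work.** Our perturbation sets come from the state-adversarial MDPs of Zhang et al. (2020). Kraske et al. (2026) analyse the observational robustness of a given controller. Related small-noise questions have been studied for perturbed transitions (Abbad and Filar, 1992) and for stabilisation under measurement errors (Ledyaev and Sontag, 1999).

Even a known noise kernel gives a POMDP, and long-run POMDP values cannot be approximated in general (Madani et al., 2003). Algorithms exist when states are sometimes revealed with certainty (Belly et al., 2024; Asadi et al., 2025, 2026), when a known state stays known (Fijalkow et al., 2026), and under a Doeblin condition (Chatterjee et al., 2026). A sensor that is merely accurate need not have any of these properties. To our knowledge, the limits below were not known to be computable.

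We use the knowledge sets of Reif (1984), which also underlie the finite-memory theorem of Chatterjee et al. (2022). The attack in Section 4 uses the square-root law familiar from covert communication (Bash et al., 2013). Section 6 pumps words as in delay games (Holtmann et al., 2012).

**Contributions.**

- We compute the limiting robust value and construct one policy that attains it up to $O(\delta)$. The problem is EXPTIME-complete (Theorem 1).
- We solve the lexicographic problem in the same limit for every tolerance $\epsilon>0$, over all randomised history-dependent policies (Theorem 2).
- We show that, for unrestricted misreadings, every full-support kernel is asymptotically as harmful as an adaptive adversary (Corollary 1).
- We treat parity objectives, and find the sharp noise level below which robust satisfaction persists (Theorem 3).

### 1.1 Preliminaries

**Notation.** An MDP has finite sets of states $X$ and actions $U$, transition probabilities $P(z\mid x,u)$, rewards $R(x,u)\in[0,1]$ and a known initial state $x_0$. All data are rational, and $p$ is the smallest positive transition probability. For $S\subseteq X$ and a word $w$ of actions, $S\cdot w$ is the set of states reachable from $S$ along $w$. We write $x\cdot w$ for $\{x\}\cdot w$, and $\operatorname{sp}h=\max h-\min h$.

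**Standard Facts.** For $f:X\to[0,1]$, let $\operatorname{Stop}f(x)$ be the largest $\mathbb E f(x_\tau)$ attainable from $x$ by choosing actions and a stopping time $\tau$ under exact observation. It is given by a linear programme and attained by a stationary deterministic rule with $\mathbb E\tau<\infty$. The process $\operatorname{Stop}f(x_t)$ is a supermartingale however actions are chosen, so

$$\mathbb E\big[\limsup_t f(x_t)\big]\le \operatorname{Stop}f(x_0).\tag{1}$$

We also use the following facts on finite average-reward MDPs (Puterman, 1994).

- The optimal gain $g$ is computable by linear programming, and $g\ge P_ug$ for every action $u$.
- If a stationary policy has gain at least $v$ everywhere, some $h$ satisfies $R+Ph\ge v+h$ along it.
- If the optimal gain is a constant $v$, some $h$ satisfies $R+P_uh\le v+h$ for all actions.
- Every invariant state-action distribution is a mixture of those of recurrent classes of stationary deterministic policies.

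"The strong law" refers to martingale differences with bounded second moments.

## 2 Robustness against Unknown Disturbances

Each state $x$ has a *perturbation set* $B(x)\subseteq X$ containing $x$. At time $t\ge1$ the agent receives a reading $y_t\in B(x_t)$, and we put $y_0=x_0$. A policy maps past actions and readings to a distribution over actions. The set $\Pi$ of policies is compact in the product topology.

**Definition 1.** A *disturbance* $D$ draws $y_t$ as a randomised function of $x_t$ and the entire past. It has *level* $\delta$ if, conditionally on these, $y_t\ne x_t$ has probability at most $\delta$.

This covers every kernel $T$ supported in the sets $B(x)$ with $T(x\mid x)\ge1-\delta$, as well as drifting kernels and adaptive attackers. Define

$$J(\pi,D)=\mathbb E\Big[\liminf_n\frac1n\sum_{t<n}R(x_t,u_t)\Big],\qquad J_\delta(\pi)=\inf_{D\text{ of level }\delta}J(\pi,D).$$

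Write $J=J_0$ for the undisturbed utility and $J^*=\max_\pi J(\pi)$.

**Problem 1.** For $\epsilon>0$, let
$$\Phi_\delta(\epsilon)=\sup\{J_\delta(\pi):J(\pi)\ge J^*-\epsilon\}.$$
Determine $\Phi(\epsilon)=\lim_{\delta\downarrow0}\Phi_\delta(\epsilon)$, and find policies that approach it.

This is a long-run, worst-case form of Problem 1 of Jarne Ornia et al. We maximise $J_\delta$ rather than minimise the regret $J-J_\delta$, since the regret can be reduced just by discarding undisturbed utility.

All our policies begin by trusting the sensor for a short time. The next lemma holds for any payoff in $[0,1]$ that is unaffected by finite prefixes.

**Lemma 1.** Let $f:X\to[0,1]$, and suppose that from each initial state $x$ a policy $\pi_x$ has $J_\delta\ge f(x)-C\delta$. Apply a stationary stopping rule to the readings, and on stopping at $y$ switch to $\pi_y$. The resulting policy has $J_\delta\ge\mathbb Ef(x_\tau)-(C+\mathbb E\tau)\delta$, where the expectations are undisturbed.

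*Proof.* Couple the disturbed and undisturbed runs until the first misreading. It occurs by time $\tau$ with probability at most $\sum_{t\ge1}\delta\Pr(\tau\ge t)=\delta\,\mathbb E\tau$. Otherwise $\pi_y$ starts from the true state. ∎

## 3 Characterisation of Maximal Robustness

If the state lies in $S$, then after action $u$ and reading $y$ it lies in
$$S\cdot(u,y)=\{z\in S\cdot u:\ y\in B(z)\}.$$
Let $\mathcal F$ be a family of nonempty subsets of $X$. An action $u$ is *$\mathcal F$-safe* at $S$ if $S\cdot(u,y)\in\mathcal F\cup\{\emptyset\}$ for all $y$. The family is *closed* if each member has a safe action. Unions of closed families are closed.

A closed family defines a finite MDP $\mathcal M(\mathcal F)$. Its states are the pairs $(x,S)$ with $x\in S\in\mathcal F$. A safe action $u$ earns $R(x,u)$ and leads to $(z,S\cdot(u,z))$ with probability $P(z\mid x,u)$. Thus actions must be safe for every reading, but are evaluated on correct readings only.

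**Algorithm 1.** Let $\mathcal F_0$ contain all nonempty sets. While $\mathcal F_i\neq\emptyset$:

1. Let $v_i$ be the smallest optimal gain among the states of $\mathcal M(\mathcal F_i)$. Call the states attaining it *$i$-traps*.
2. Delete every set that occurs in an $i$-trap. Let $\mathcal F_{i+1}$ be the largest closed subfamily of what remains.

Output $\ell(x)=\max\{v_i: x\in S\text{ for some }S\in\mathcal F_i\}$ and $V_0=\operatorname{Stop}\ell$.

**Theorem 1 (Maximal Robustness).** For every MDP and all perturbation sets:

(a) There are a deterministic finite-memory policy $\pi^\circ$ and a constant $C$ such that $J_\delta(\pi^\circ)\ge V_0(x_0)-C\delta$ for all $\delta$.

(b) For all $\delta,\eta>0$ there is a disturbance $D$ of level $\delta$ such that $J(\pi,D)\le V_0(x_0)+\eta$ for every policy $\pi$.

(c) $V_0$ is rational, and $V_0,\pi^\circ,C$ are computable in exponential time. Distinguishing $V_0(x_0)=1$ from $V_0(x_0)=0$ is EXPTIME-hard.

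*Proof.* (a) By Lemma 1 it suffices to guarantee $\ell(x)-O(\delta)$ from $x$. Choose $i$ and $S_0$ with $x\in S_0\in\mathcal F_i$ and $v_i=\ell(x)$, and maintain $S_{t+1}=S_t\cdot(u_t,y_{t+1})$. If $y_t\in S_t$, play the action of an optimal stationary policy of $\mathcal M(\mathcal F_i)$ at $(y_t,S_t)$. Otherwise play any safe action. Then $x_t\in S_t\in\mathcal F_i$ at all times, and for a suitable $h$,

$$\mathbb E\big[R(x_t,u_t)+h(x_{t+1},S_{t+1})-h(x_t,S_t)\mid\text{past}\big]\ge v_i-\delta\operatorname{sp}h-(1+\operatorname{sp}h)\mathbf 1\{y_t\ne x_t\}.\tag{2}$$

The term $\delta\operatorname{sp}h$ accounts for a misreading at time $t+1$. By the strong law, misreadings have upper frequency at most $\delta$, and the average reward is almost surely at least $v_i-(1+2\operatorname{sp}h)\delta$.

(b) The disturbance works in rounds. A round that starts in state $x$ sets $S=\{x\}$ and updates $S$ with each action and reading. It has two phases.

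- The *noisy phase* lasts $k\ge0$ steps with probability $2^{-k-1}$. Each reading is uniform on $B(x_t)$ with probability $\delta$, and correct otherwise.
- A *quiet phase* follows if $(x_t,S)$ is then an $i$-trap with $v_i\le\ell(x)$. Its readings are correct. It ends after the first action that is not $\mathcal F_i$-safe, or after $L$ steps.

Let $f_L(x,\pi)$ be the expected number of safe quiet steps when the agent's continuation policy is $\pi$. We claim that $f_L(x,\pi)\uparrow\infty$ as $L\to\infty$.

Let $\mathcal S$ be the family of sets $S$ that occur with positive probability in the noisy phase. It is closed and contains $\{x\}$. Take the largest $i$ with $\mathcal S\subseteq\mathcal F_i$. Then $v_i\le\ell(x)$. Since $\mathcal S$ is closed but not contained in $\mathcal F_{i+1}$, one of its members $S$ occurs in an $i$-trap $(z,S)$. The noisy phase ends in this trap with positive probability. Every quiet continuation is also a possible noisy continuation, so it stays in $\mathcal S$ and all its actions are $\mathcal F_i$-safe. This proves the claim.

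Each $f_L$ is continuous on the compact set $X\times\Pi$. Hence for any $\Lambda$ we can fix $L$ with $f_L\ge\Lambda$ everywhere.

The $i$-traps are closed under safe actions, because $g\ge P_ug$ and their gain is minimal. They form an MDP of constant optimal gain $v_i$. The safe quiet steps therefore earn at most $\ell(x)f_L+C_1$ in expectation, where $C_1$ is independent of $L$. The other steps of a round number at most $2$ in expectation. Thus the reward $G_j$ and length $N_j$ of round $j$, started in state $x^j$, satisfy
$$\mathbb E\big[G_j-(\ell(x^j)+\eta)N_j\mid\text{past}\big]\le C_1+2-\eta\Lambda\le0$$
for large $\Lambda$. The $N_j$ have bounded second moments and conditional means at least $\Lambda$. By the strong law, the average reward is almost surely at most $\limsup_t\ell(x_t)+\eta$. Now apply (1).

(c) Algorithm 1 solves at most $2^{|X|}$ MDPs, each with at most $|X|2^{|X|}$ states.

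For hardness, take a POMDP whose observations partition its states. Deciding whether bad states can be avoided with probability one is EXPTIME-hard (Chatterjee et al., 2010). Let $B(x)$ be the observation class of $x$. Make the bad states absorbing with reward $0$, and give the others reward $1$. Add a copy $x_0$ of the initial state in a class of its own, and send every good state to it with probability $1/2$ at each step.

A safe strategy, restarted at each visit to $x_0$, earns $1$ under every disturbance. If one exists, then $V_0(x_0)=1$ by (b). Conversely, if $V_0(x_0)>0$, then some $v_i>0$, so no member of $\mathcal F_i$ contains a bad state. Closedness gives $\{x_0\}\in\mathcal F_i$, and the safe actions form a safe strategy. ∎

## 4 The Lexicographic Trade-off

To earn more than $V_0$ without noise, an agent may keep trusting its sensor until it sees evidence of a fault. Call $y_{t+1}$ an *alarm* if $y_{t+1}\notin y_t\cdot u_t$. By Theorem 1, playing $u$ in state $z$ and then behaving robustly is worth
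$$Q(z,u)=\sum_{z'}P(z'\mid z,u)V_0(z')$$
in the limit. We extend $Q$ and $R$ linearly to mixed actions.

**Proposed approach.** We track the states to which an attacker could have led the system without risking an alarm. A *position* is a pair $(y,Z)$ with $y\in Z\subseteq X$. A *rule* is a pair $(q,a)$, where $q$ is the mixed action to play now and $a(u,y')$ is the mixed action to play if $u$ is followed by the alarm $y'$.

Given a position and a rule, call $x\in Z$ *covert* if $x\cdot u\subseteq y\cdot u$ for all $u\in\operatorname{supp}q$. Let $Z^c$ be the set of covert states, and note that $y\in Z^c$. The rule earns $R(y,q)$ and moves the position to
$$(y',\,Z^c\cdot(u,y')),\qquad u\sim q,\quad y'\sim P(\cdot\mid y,u).$$

**Definition 2.** A rule is *$v$-valid* at $(y,Z)$ if it satisfies two conditions. First, for every $x\in Z\setminus Z^c$,
$$\sum_u q(u)\sum_{z\notin y\cdot u}P(z\mid x,u)\,\big(Q(z,a(u,z))-v\big)\ge0.\tag{3}$$
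Second, for all $u\in\operatorname{supp}q$, $z\in Z^c\cdot u$ and $y'\in B(z)\setminus y\cdot u$,
$$Q(z,a(u,y'))\ge v.\tag{4}$$
A *regime* is a set of positions, with one rule each, that forms an irreducible Markov chain. It *certifies* $(g,v)$ at $x$ if it contains a position $(x,Z)$, its gain is $g$, $0\le v\le g$, and all its rules are $v$-valid.

For $\lambda\in[0,1]$, let $\ell_\lambda(x)$ be the supremum of $\lambda g+(1-\lambda)v$ over the pairs certified at $x$, or $0$ if there are none.

**Theorem 2 (Exact Trade-off).** For every MDP, all perturbation sets and every $\epsilon>0$,
$$\Phi(\epsilon)=\inf_{0\le\lambda<1}\frac{\operatorname{Stop}\ell_\lambda(x_0)-\lambda(J^*-\epsilon)}{1-\lambda}.\tag{5}$$
The function $\Phi$ is semialgebraic, and a formula for it is computable. For rational $\epsilon,\eta>0$ one can compute a finite-memory policy $\pi$ and a constant $C$ such that $J(\pi)\ge J^*-\epsilon$ and $J_\delta(\pi)\ge\Phi(\epsilon)-\eta-C\delta$ for all $\delta$.

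The proof rests on two lemmas. The first shows that certified pairs are attainable.

**Lemma 2.** If $(g,v)$ is certified at $x$, then a finite-memory policy started at $x$ has $J=g$ and $J_\delta\ge v-O(\delta)$.

*Proof.* Follow the regime, updating the position with the readings. At the first alarm play $a(u,y')$, and then run $\pi^\circ$ with the next reading as its initial state. Without noise this earns $g$.

Under a disturbance of level $\delta$, call time $t$ *exposed* if $x_t$ is not covert. A *failure* is a misreading immediately after an exposed time. Let $\tau$ be the time of the first alarm or failure. By induction, $x_t\in Z_t$ for $t<\tau$. Indeed, after a covert state this follows from the update, and after an exposed time the reading is correct.

At an exposed time, $x_{t+1}\notin y_t\cdot u_t$ has probability at least some $c>0$ depending only on the regime, and this event forces $\tau=t+1$. The expected number of exposed times before $\tau$ is therefore at most $1/c$. Hence $\tau$ is a failure with probability at most $\delta/c$.

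Let $E$ be the event that $\tau$ is an alarm and not a failure. Split $\mathbb E[(Q(x_\tau,u_\tau)-v)\mathbf 1_E]$ according to the time $\tau-1$. Covert times contribute at least $0$ by (4). Each exposed time contributes at least $-\delta$ by (3). The total is at least $-\delta/c$.

On $E$, the conditional payoff is at least $Q(x_\tau,u_\tau)-O(\delta)$ by Theorem 1(a). On $\{\tau=\infty\}$, the argument of (2) applied to the regime gives average reward at least $g-O(\delta)\ge v-O(\delta)$ almost surely. Adding the cases proves the lemma. ∎

The second lemma shows that unbounded memory and statistical tests for noise cannot do better.

**Lemma 3.** For every policy $\pi$, every $\delta\in(0,1)$ and every $\lambda\in[0,1]$,
$$\lambda J(\pi)+(1-\lambda)J_\delta(\pi)\le\operatorname{Stop}\ell_\lambda(x_0).$$

*Proof.* Let $\pi_t$ be the continuation of $\pi$ at time $t$. Without noise, $\zeta_t=(x_t,\pi_t)$ is a Markov chain on the compact metrisable space $X\times\Pi$, and its kernel preserves continuous functions. Each $\pi_t$ determines a rule through its first two decisions.

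An *attack* $\alpha$ is a finite script $\bar x_0,(\bar u_i,\bar x_{i+1},\bar y_{i+1})_{i<k}$ with $\bar y_i\in B(\bar x_i)$. As long as the actions, states and readings follow the script, it reports the scripted reading with probability $\delta$ and the truth otherwise. After any deviation, and at step $k+1$, it reports the truth. It ends after $k+1$ steps or at the first alarm.

For an attack launched at $\zeta$, let $A_\alpha(\zeta)$ be the probability of an alarm. Let $G_\alpha(\zeta)=\mathbb E[Q(x_\tau,u_\tau);\text{alarm}]$, where $\tau$ is the alarm time. Both are continuous in $\zeta$.

For an undisturbed run $\omega$, let $g(\omega)$ be its lower average reward and $\Omega(\omega)$ the set of limit points of $(\zeta_t)$. Put
$$v(\omega)=\min\Big\{g(\omega),\ \inf\big\{G_\alpha(\zeta)/A_\alpha(\zeta):\ \alpha\text{ an attack},\ \zeta\in\Omega(\omega),\ A_\alpha(\zeta)>0\big\}\Big\}.$$

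*Step 1: resisting attacks implies validity.* Suppose $G_\alpha(\zeta)\ge vA_\alpha(\zeta)$ for all $\alpha$, where $\zeta=(x,\pi')$. Start at the position $(x,\{x\})$ and follow any undisturbed history $\bar y_0=x,\bar u_0,\dots,\bar y_k$ of positive probability under $\pi'$. We claim that the rule at the resulting position $(\bar y_k,Z_k)$ is $v$-valid.

Any $\bar x_k\in Z_k$ ends a path $\bar x_0,\dots,\bar x_k$ along these actions, with $\bar y_i\in B(\bar x_i)$ and with $\bar x_i$ covert for $i<k$. Use this path as a script. By covertness there is no alarm in the first $k$ steps, and none after a deviation. The whole script is followed with positive probability. So $G_\alpha-vA_\alpha$ is a positive multiple of the left side of (3) for $\bar x_k$.

If $\bar x_k$ is covert, append $(u,z,y')$ as in (4), with $z\in\bar x_k\cdot u$. An alarm now occurs exactly when the whole script is followed, which gives (4).

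*Step 2: almost every run yields a regime.* Apply the strong law to a countable dense set of continuous functions and to the rewards. Almost surely, every weak limit point $m$ of the empirical measures of $(\zeta_t)$ is invariant, is supported on $\Omega(\omega)$, and has mean reward at least $g(\omega)$.

Fix such an $m$, and take a two-sided stationary version of the chain, with its actions, having marginal $m$. Let $Z_{s,t}$ be the set obtained at time $t$ by starting from $\{x_s\}$ at time $s$. It increases as $s\to-\infty$, so it stabilises at a set $Z_t$.

The positions $(x_t,Z_t)$ and their rules form a stationary process that obeys the transition law of the rules. By Step 1, the rules are almost surely $v(\omega)$-valid. The joint law of position and rule therefore satisfies one balance equation for each position, and has mean reward at least $g(\omega)$.

These are finitely many moment conditions. By Carathéodory's theorem, a law supported on finitely many of the same position-rule pairs also satisfies them. This is an invariant state-action distribution of a finite MDP. One of the recurrent classes in its decomposition is a regime of gain $g'\ge g(\omega)$. It certifies $(g',v(\omega))$ at a state that $\omega$ visits infinitely often. Hence $\lambda g(\omega)+(1-\lambda)v(\omega)\le\limsup_t\ell_\lambda(x_t)$, and (1) gives
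$$\lambda J(\pi)+(1-\lambda)\,\mathbb Ev\le\operatorname{Stop}\ell_\lambda(x_0).\tag{6}$$

*Step 3: a slow attacker shows that $J_\delta(\pi)\le\mathbb Ev$.* Fix $\eta>0$. Label a run *idle* if $g\le v+\eta$. Otherwise, by continuity, we can label it with an attack $\alpha$ and rationals $b\le v+\eta$ and $c>0$ such that, at infinitely many times,
$$A_\alpha(\zeta_t)\ge c,\qquad G_\alpha(\zeta_t)\le bA_\alpha(\zeta_t).$$
Call such times *opportunities*. There are countably many labels. So for some $t_0$, a function of the first $t_0$ steps guesses the label correctly with probability at least $1-\eta$. This guess takes finitely many values.

The disturbance tells the truth until $t_0$, and forever if the guess is idle. Otherwise it uses the next $n$ opportunities, spaced at least $k+1$ steps apart, and launches $\alpha$ at each with probability $\gamma=n^{-2/3}$. After an alarm it switches, from the next state, to the disturbance of Theorem 1(b). Conditionally on an alarm at a given opportunity, the payoff is then at most $b+\eta$.

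Consider the $k+1$ actions and readings that follow an opportunity. Under the attack, each alarm-free outcome has at most $p^{-k-1}$ times its undisturbed probability, and it ends with a correct reading. As the attack is launched with probability $\gamma$, the law of the outcome given no alarm has density $1+O(\gamma)$ with respect to the undisturbed law. Its relative entropy is thus $O(\gamma^2)$.

Let $\tilde{\mathbb P}$ be the law of runs that uses these conditional laws at the $n$ opportunities. By the chain rule, its relative entropy from the undisturbed law is $O(n\gamma^2)\to0$. The total variation distance also tends to zero.

The disturbed play can be generated by drawing a run from $\tilde{\mathbb P}$ and interrupting it with an alarm, at each opportunity, with probability $\gamma A_\alpha(\zeta_t)$. A run with $n$ opportunities escapes interruption with probability at most $(1-\gamma c)^n\to0$. Therefore $J_\delta(\pi)\le\mathbb Ev+3\eta+o(1)$. Let $n\to\infty$ and $\eta\to0$, and combine with (6). ∎

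*Proof of Theorem 2.* Lemma 3 bounds $\Phi_\delta(\epsilon)$ by the right side of (5) for every $\delta\in(0,1)$.

For the converse, choose a stopping rule and a certified pair at each state, using $(0,0)$ where none exists. By Lemmas 1 and 2, the expected pair $(\bar g,\bar v)$ at the stopping state is guaranteed: $J\ge\bar g$ and $J_\delta\ge\bar v-O(\delta)$. Mixing such policies with an initial coin guarantees the convex hull of these pairs. The support function of this hull in direction $(\lambda,1-\lambda)$ is $\operatorname{Stop}\ell_\lambda(x_0)$.

By Lemma 3 with $\lambda=1$, the hull contains a point with $\bar g>J^*-\epsilon$. Lagrangian duality then shows that the supremum of $\bar v$ subject to $\bar g\ge J^*-\epsilon$ is the right side of (5).

Finally, there are finitely many positions and finitely many possible supports of rules, and $Q$ is rational. Once supports are fixed, validity and invariance are polynomial conditions, while $\operatorname{Stop}$ is a linear programme. So (5) is first-order definable over the reals, and quantifier elimination computes a formula for $\Phi$. It also finds algebraic parameters for a mixture as above with $\bar g\ge J^*-\epsilon$ and $\bar v\ge\Phi(\epsilon)-\eta$. ∎

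## 5 On the Choice of Noise Generator

The disturbances above are adaptive. For many perturbation sets a fixed kernel is just as harmful. Call $B$ *transitive* if $y\in B(x)$ implies $B(y)\subseteq B(x)$. Examples are $B(x)=X$, and arbitrary corruption of a fixed subset of the state's coordinates.

**Corollary 1.** Let $B$ be transitive, and let $T$ be any kernel with $\operatorname{supp}T(\cdot\mid x)=B(x)$ for all $x$. Then $\sup_\pi J(\pi,T)\le V_0(x_0)$. In particular, if $T$ has level $\delta$, then $\pi^\circ$ is within $C\delta$ of the best policy designed with knowledge of $T$.

*Proof.* In every finite POMDP, deterministic finite-memory policies approach the optimal expected lower average reward (Chatterjee et al., 2022). Fix such a policy, and a recurrent class $E$ of its chain on (state, memory) pairs. Let $g$ be the gain of $E$. The nonempty subsets of the sections $E_m=\{x:(x,m)\in E\}$ form a closed family $\mathcal F$.

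In $\mathcal M(\mathcal F)$ we can simulate this policy by drawing $y\sim T(\cdot\mid z)$ at each new state $z$. Transitivity gives $S\cdot(u,z)\subseteq S\cdot(u,y)$. So the current set stays inside the current section, and the simulated actions are safe. Every state of $\mathcal M(\mathcal F)$ thus has optimal gain at least $g$.

It follows that if $\mathcal F\subseteq\mathcal F_i$ and $v_i<g$, then $\mathcal F\subseteq\mathcal F_{i+1}$. Algorithm 1 terminates, so some $i$ has $\mathcal F\subseteq\mathcal F_i$ and $v_i\ge g$. Hence $\ell\ge g$ on the states of $E$, and (1) applies. ∎

For transitive perturbation sets, then, all design kernels with the right support have the same limiting optimal value, which is also the value against an adversary.

## 6 Parity Objectives

In this section $B(x)=X$ and each state has an integer priority. The payoff is $1$ if the largest priority visited infinitely often is even, and $0$ otherwise. We define $J$ and $J_\delta$ accordingly.

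Let $K=2^{|X|^2}$. Consider pairs $(S,w)$ with $\emptyset\ne S\subseteq X$ and $w\in U^K$. The *successors* of a pair are the sets $x\cdot w$ for $x\in S$. Its *priority* is the largest priority in $S\cdot w'$ over all prefixes $w'$ of $w$.

In a set $\mathcal C$ of pairs, link each pair to the pairs at its successors. Call $\mathcal C$ *winning* if every successor carries a pair of $\mathcal C$, and every bottom strongly connected component has even top priority. Let $W\subseteq X$ be the union of the sets $S$ that occur in winning sets.

Computing $W$ is an almost-sure parity problem in a finite MDP (Baier and Katoen, 2008). A word matters only through the map $x\mapsto x\cdot w$ and its priority, and these can be enumerated in $K$ rounds of dynamic programming. So $W$ is computable in exponential time.

**Theorem 3.** Put $V_0=\operatorname{Stop}\mathbf 1_W$.

(a) $J(\pi,T)\le V_0(x_0)$ for every policy $\pi$ and every full-support kernel $T$.

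(b) Suppose $x_0\in W$, $0<\delta_0<p/(1+p)$ and $0<\eta<1$. Then one policy has $J_\delta\ge1-\eta\delta/\delta_0$ for all $\delta\le\delta_0$.

(c) For every $x_0$, one policy has $J_\delta\ge V_0(x_0)-O(\delta)$ for all $\delta$.

The bound $p/(1+p)$ is sharp (Example 2).

*Proof.* (a) Cut time into blocks of length $K$. Let $w_j$ be the word played in block $j$, and $S_j=x_{(j-1)K}\cdot w_{j-1}$. Condition on the states up to time $(j-1)K$, and on the actions and readings up to time $(j+1)K$. By Bayes' rule, every path from $x_{(j-1)K}$ along $w_{j-1}w_j$ has probability at least $(p\min T)^{2K}$.

Apply the conditional Borel–Cantelli lemma separately to even and odd $j$. Almost surely, the pairs $(S_j,w_j)$ that recur form a strongly connected set that contains a pair at every successor. Its top priority is the largest priority visited infinitely often. So winning runs visit $W$ infinitely often, and (1) applies.

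(b) Put $\sigma=p(1-\delta_0)$, $\theta=\delta/\sigma$ and $\theta_0=\delta_0/\sigma<1$. Fix a winning $\mathcal C$ with a set containing $x_0$. By pigeonhole, each $w\in U^K$ factors as $w_1w_2w_3$, where $w_2$ is nonempty and $x\cdot w_1w_2=x\cdot w_1$ for all $x$.

The policy keeps a *claim* $S$ about the state. A *move* for $(S,w)\in\mathcal C$ plays $w_1w_2^j$ for some $j$, commits to some $x\in S$, plays $w_3$, and claims $x\cdot w$. The commitment is an *error* if the state is then outside $x\cdot w_1$. Until an error occurs all claims are true, and no state visited exceeds the priority of the current pair.

*Confirmation.* After $w_1w_2^j$, draw $z$ uniformly from $S\cdot w_1$, fix a path from $z$ along $w_2^n$, and play $w_2^n$. Repeat until the readings reproduce the chosen path. Then commit to an $x$ with $z\in x\cdot w_1$.

With $m=n|w_2|$, a trial stops with probability at least $\sigma^m/|X|$. It stops in error with probability at most $\delta^m$, because the true path must then avoid the chosen path throughout. So confirmation errs with probability at most $|X|\theta^n$.

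*Plans.* For each claim $S$ and each $x\in S$, fix pairs $(S_i,w^i)\in\mathcal C$ and states $x^i\in S_i$ for $1\le i\le k$, where $k\ge2$, $(S_1,x^1)=(S,x)$ and $S_{i+1}=x^i\cdot w^i$. Choose the last pair in a bottom component, so that a state of that component's top priority is reachable from $x^k$ by a prefix of $w^k$. Let $k_0$ bound $k$ over all plans.

Pump $w^i$ so that its part before the commitment has length in $[n_i,n_i+K]$, where $n_i\ge K$ is the same for all plans. Along the pumped words there is a path $z_0=x,\dots,z_L$ that passes through the $x^i$ and ends at the top-priority state. Put $L_i=\sum_{j=i}^{k_0}(n_j+2K)$, so that $n_1\le L\le L_1$.

An *attempt* draws $x\in S$ uniformly and follows its plan, committing to the $x^i$, as long as $y_t=z_t$. At the first mismatch, or at time $L$, it finishes the current move. If that move has not yet committed, it completes the current copy of $w_1$ or $w_2$ and uses confirmation.

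Fix a plan and a true initial claim. Let $a_t$ be the probability that the first $t$ readings match and $x_t=z_t$. Then $a_t\ge\sigma a_{t-1}$. Splitting according to the last time the state was on the path gives, for $0\le r\le t$,
$$\Pr(\text{match through }t,\ x_i\ne z_i\text{ for }t-r<i\le t)\le\sum_{i\le t-r}a_i\delta^{t-i}+\delta^t\le\frac{a_t\theta^r}{1-\theta}+\delta^t.\tag{7}$$

Call an attempt *successful* if all readings match and $x_L=z_L$. Its probability $a$ is the mean of $a_L$ over plans, so $a\ge\sigma^{L_1}/|X|$. An error at the $i$-th planned commitment requires missing the path for the last $n_i$ steps. By (7), its probability is at most
$$a\left(\frac{\sigma^{-K-L_{i+1}}\theta^{n_i}}{1-\theta_0}+|X|\sigma^{-2K-L_2}\theta^{n_1}\right).$$

Note that $\theta^r\le(\delta/\delta_0)\theta_0^r$ for $r\ge1$. Given $\eta'\in(0,1/2]$, choose $n_{k_0},\dots,n_1$ and then $n$, each large in terms of the earlier choices. The attempt then errs with probability at most $a\eta'\delta/\delta_0$. By (7) with $r=0$, it matches in full with probability at most $2a/(1-\theta_0)$.

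*Epochs.* An epoch repeats attempts until one matches in full, so it contains at most one success. Sum the last two bounds over the attempts begun before any error. The epoch errs with probability at most $\eta'\delta/\delta_0$, and it contains a success with probability at least $(1-\eta')(1-\theta_0)/2$.

Use $\eta'=2^{-j}\eta$ in epoch $j\ge1$. With probability at least $1-\eta\delta/\delta_0$ there is never an error. On that event the moves stay in one bottom component after the first epoch. By conditional Borel–Cantelli, its even top priority is almost surely visited infinitely often.

(c) Combine (b) with Lemma 1. For $\delta>\delta_0$ the bound is trivial once the constant exceeds $1/\delta_0$. ∎

## 7 Discussion

**Scope and Limitations.** In the limit of rare misreadings, $J^*-V_0(x_0)$ is the exact loss caused by unknown noise, and $\Phi$ is the exact return on each further concession of undisturbed utility. The policies need no model of the noise, but they do need the MDP.

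Our constants $C$ can be very large, and we do not compute $\Phi_\delta$ at a fixed positive $\delta$. At $\delta=1$ this is impossible, since taking $B$ to be a partition gives arbitrary POMDPs (Madani et al., 2003). We leave open the parity problem for general perturbation sets and the precise complexity of evaluating $\Phi$.

## Appendix A. Examples

**Example 1.** Let $B(x)=X$. The first action selects one of two branches, each with two states. The two states require different actions, and a wrong action leads to a sink with reward $0$. In the first branch the states alternate and pay $1/2$. In the second they are drawn independently and uniformly, and pay $1$.

Under any full-support kernel, every policy eventually fails in the second branch. In the first, alternating the actions blindly succeeds, while every memoryless policy fails. Hence $J^*=1$, $V_0(x_0)=1/2$ and $\Phi(\epsilon)=\min(\epsilon,1/2)$, although all memoryless policies have $J_\delta=0$ for $\delta>0$.

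**Example 2.** Take $p\le1/2$ and states $o,g,b,\top,\bot$, with $o$ initial and $\bot$ absorbing. There are three actions.

- *Restart* sends every state other than $\bot$ to $g$ or $b$ with equal probability.
- *Wait* keeps $b$ fixed, and keeps $g$ fixed with probability $p$.
- *Commit* sends $g$ to $\top$ and $b$ to $\bot$.

All remaining transitions lead to $o$. The objective is to visit $\top$ infinitely often.

Suppose $\delta<p/(1+p)$. Repeatedly restart and wait $n$ steps, and commit only if every reading was $g$. The odds of $\bot$ against $\top$ are at most $(\delta/(p(1-\delta)))^n$. Starting with a large $n$ and increasing it after each commitment shows that the value is $1$.

At $\delta=p/(1+p)$, take the kernel that swaps the readings $g$ and $b$ with probability $\delta$. The posterior odds of $g$ against $b$ are at most $1/p$ after a restart, and waiting never increases them. The expected number of visits to $\top$ is thus at most $1/p$, so the value is $0$.
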